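# Learnability Can Be Estimated from a Sublinear Sample Exactly When the Loss Is Convex

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating how well the best linear predictor fits a distribution is a basic problem in learning theory. Finding such a predictor in $d$ dimensions takes order $d$ samples. Kong and Valiant (2018) showed that its squared error can be estimated from $o(d)$ samples, and asked about other losses. We answer this question for all Lipschitz losses, with arbitrary labels and subgaussian features of unknown distribution. For every convex loss, the optimal risk over a ball of radius $B$ can be estimated to any fixed accuracy from $O(d^{1-c})$ samples, in time linear in the input size. For every nonconvex loss, $\Omega(d)$ samples are needed, unless the zero predictor is always optimal. For the logistic and hinge losses, and every other nontrivial convex loss that is not affine, the best exponent is $c=\exp(-B^{\Theta(1)})$. We also show that no finite number of bounded moments can replace subgaussianity in the polynomial bound.

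## 1 Introduction

Consider a learner who sees $n$ independent examples $(x,y)$ from an unknown distribution $P$, with $x\in\mathbb R^d$, and who wants to know the number

$$\mathrm{OPT}_B(P)=\min_{\|w\|\le B}\ \mathbb E\,\ell(\langle w,x\rangle,y).$$

This number is the *learnability* of $P$ under the loss $\ell$. It indicates whether a set of features is worth collecting at scale. We are interested in the case $n\ll d$, where no good predictor can be found.

For the squared loss, Kong and Valiant (2018) showed that learnability can still be estimated in this case. Their method uses the closed form of least squares. They named more general losses as the most obvious direction for future work. They also suggested that strong results for classification would need stringent assumptions on the features and labels. Their own classification result assumes Gaussian features and labels that follow a logistic model.

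In this work we assume no model for the labels and only a tail bound for the features. The sample complexity then depends on the shape of the loss, as shown in Table 1. The lower bounds hold for estimators with unlimited computation, so the role of convexity here is statistical.

| Lipschitz loss | Examples | Samples |
|---|---|---|
| Affine | $-yt$ | $\Theta(\sqrt d)$ |
| Convex, not affine | logistic, hinge, quantile, Huber | $d^{\,1-\exp(-B^{\Theta(1)})}$ |
| Not convex | ramp, sigmoid, Tukey | $\Theta(d)$ |

*Table 1: Sample complexity as $d\to\infty$, for small fixed accuracy and large fixed $B$. Losses for which $w=0$ is always optimal are excluded.*

**Contributions:** For every convex Lipschitz loss, we estimate $\mathrm{OPT}_B$ to accuracy $\epsilon$ from $O(d^{1-c})$ samples, where $c\ge\exp(-\tilde O(B/\epsilon))$ (Theorem 1). To our knowledge, the best earlier bound for the logistic or hinge loss with arbitrary labels was the $O(d)$ of uniform convergence. We prove that $c\le\exp(-\Omega(B^{2/5}))$ for all nontrivial convex losses that are not affine, even when the feature covariance is known (Theorem 2). We also prove that convexity is necessary (Theorem 3), and that the polynomial saving is lost under finitely many bounded moments (Theorem 4).

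**Prior Work:** Dicker (2014) and Verzelen and Gassiat (2018) estimate the residual variance of a Gaussian linear model from $O(\sqrt d)$ samples when the covariance is known. Kong and Valiant (2018), the closest work to ours, extend this to arbitrary labels. For a linear model with unknown covariance, they obtain $d^{1-c}$ samples with $c$ of order $\sqrt\epsilon/B$. Related results cover generalized linear models (Chen et al., 2024), linear functionals in dense linear models (Lu, 2026), and optimal values of linear contextual bandits (Lee et al., 2023). These three works assume a correctly specified model. Balcan et al. (2012) test linear separability of Gaussian data from $\tilde O(\sqrt d)$ samples.

Several of our tools have earlier sources. Unbiased estimation of a polynomial approximation goes back to Lepski et al. (1999), and is used by Kong and Valiant (2018) and Lee et al. (2023). Cesa-Bianchi et al. (2011) obtain unbiased gradients from products of independent noisy copies. Expansions of polynomial iterations over trees appear in Bayati et al. (2015). Our lower bounds use the hidden direction distributions of Diakonikolas et al. (2017), a second moment argument related to Banks et al. (2018), and a chain resembling the hard function of Nesterov (2004). The new steps are a covariance recursion that follows an entire optimization run, and a bound on how fast information decays along the chain.

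**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_q$ is the $L^q$ norm. The letter $g$ denotes a standard Gaussian vector and $\zeta$ a uniform sign, each independent of everything else. Asymptotic notation in $d$ hides dependence on $\ell$, $B$ and $\epsilon$.

## 2 Losses and Sample Complexity

We use the following assumptions.

**Assumption 1 (Lipschitz loss).** The loss $\ell:\mathbb R\times\mathcal Y\to\mathbb R$ is measurable. For every $y$, $|\ell(0,y)|\le1$ and $\ell(\cdot,y)$ is 1-Lipschitz.

**Assumption 2 (Subgaussianity).** $\mathbb E\exp(\langle u,x\rangle^2)\le2$ for every unit vector $u$.

Other subgaussian constants are absorbed by rescaling $B$. Expanding the exponential gives

$$\mathbb E\langle u,x\rangle^{2j}\le j!\qquad(j\ge1).\tag{1}$$

**Definition 1 (Sample complexity).** $n^*(d,B,\epsilon)$ is the least $n$ for which some estimator is within $\epsilon$ of $\mathrm{OPT}_B(P)$ with probability at least $2/3$, for every $P$ satisfying Assumption 2.

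**Definition 2 (Types of loss).** A loss is *convex* or *affine* if every $\ell(\cdot,y)$ is so. It is *trivial* if $\ell(t,y)\ge\ell(0,y)$ for all $t$ and $y$.

For a trivial loss $\mathrm{OPT}_B=\mathbb E\ell(0,y)$, so the dimension plays no role. The next lemma records two standard baselines, and is proved in supplement Section A.

**Lemma 1.** *For every loss, $n^*=O(d)$. For a nontrivial affine loss, $B\ge1$ and small enough $\epsilon$, $n^*=\Theta(\sqrt d)$.*

## 3 Oracle Iterates

In this section the loss is convex, and an oracle supplies exact expectations under $P$. We approximate $\mathrm{OPT}_B$ by an iteration that uses only polynomials of the current iterate.

Let $R=\max\{2,B/\epsilon\}$ and $\delta=1/\lceil12R\rceil$. The loss $\ell_0(t,y)=(\ell(Bt,y)-\ell(0,y))/B$ is convex and 1-Lipschitz, and

$$\mathrm{OPT}_B=\mathbb E\ell(0,y)+BV^*,\qquad V^*=\min_{\|w\|\le1}\mathbb E\,\ell_0(\langle w,x\rangle,y).\tag{2}$$

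We smooth $\ell_0$ with the probability density $J(s)=\frac3{2\pi}(\frac{\sin s}{s})^4$, and take Taylor coefficients in $t$:

$$h(t,y)=\int\ell_0(t-\delta s,y)J(s)\,ds,\qquad a_j(y)=\frac{h^{(j)}(0,y)}{j!}.$$

Set

$$K=\lceil3\delta^{-1}\log(5\delta^{-4})\rceil,\qquad D=10^5\delta^{-6},\qquad r=18\delta^{-2},\qquad\beta=5/\delta,$$

and define the polynomial risk $\tilde H(w)=\sum_{j=0}^D\mathbb E[a_j(y)\langle w,x\rangle^j]$.

For each $\lambda$ in the grid $\mathcal G=\{\delta,2\delta,\dots,1\}$, we run accelerated gradient descent with a ridge penalty. Put $\theta=(\sqrt{\beta/\lambda}-1)/(\sqrt{\beta/\lambda}+1)$ and $w_{-1}=w_0=0$, and iterate

$$u_k=(1+\theta)w_k-\theta w_{k-1},\qquad w_{k+1}=(1-\lambda/\beta)u_k-\beta^{-1}\nabla\tilde H(u_k).\tag{3}$$

Let $V_\lambda=\tilde H(w_K)+\frac\lambda2\|w_K\|^2$. The following is proved in supplement Section B.

**Lemma 2 (Oracle error).** *We have $|a_j(y)|\le(4/\delta)^j$ for all $j$, and $\|w_k\|,\|u_k\|\le r$ for $k\le K$. Moreover,*

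$$\Big|\max_{\lambda\in\mathcal G}(V_\lambda-\lambda/2)-V^*\Big|\le5\delta.$$

It remains to estimate $V_\lambda$ from data.

## 4 Recursive Unbiased Estimation

A gradient computed from $m\ll d$ examples can have an error of norm $\sqrt{d/m}$, so the iterates (3) cannot be estimated accurately. They can, however, be estimated without bias. If $U_1,\dots,U_j$ are independent with mean $u$, then $\prod_l\langle U_l,x\rangle$ has mean $\langle u,x\rangle^j$ for each fixed $x$. We apply this at every step.

Define a randomized procedure $W(k)$ that returns $0$ for $k\le0$. For $k\ge1$, it first forms vectors $U_0,\dots,U_{D-1}$, each equal to

$$(1+\theta)W(k-1)-\theta W(k-2),$$

where *every call uses fresh examples*. It then draws $m$ more examples and returns

$$\Big(1-\frac\lambda\beta\Big)U_0-\frac1{\beta m}\sum_{i=1}^m\sum_{j=1}^Dj\,a_j(y_i)\,x_i\prod_{l=1}^{j-1}\langle U_l,x_i\rangle.\tag{4}$$

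Given independent outputs $W_1,\dots,W_D$ of $W(K)$ and a final batch of $m$ examples, set

$$\hat V_\lambda=\frac1m\sum_{i=1}^m\sum_{j=0}^Da_j(y_i)\prod_{l=1}^j\langle W_l,x_i\rangle+\frac\lambda2\langle W_1,W_2\rangle.\tag{5}$$

Our estimator is

$$\widehat{\mathrm{OPT}}=\hat b+B\max_{\lambda\in\mathcal G}(\hat V_\lambda-\lambda/2),$$

where $\hat b$ averages $\ell(0,y)$ over $\lceil40/\epsilon^2\rceil$ examples.

### 4.1 Theoretical Analysis

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\ell$ is convex. There are a constant $C=C(B,\epsilon)$ and an exponent*

$$c\ge\exp(-C_0R\log^2R),$$

*with $C_0$ universal, such that for a suitable $m$ the estimator uses at most $Cd^{1-c}$ examples and satisfies $|\widehat{\mathrm{OPT}}-\mathrm{OPT}_B|\le\epsilon$ with probability at least $4/5$.*

**Remark 1 (Running time).** The coefficients $a_j(y)$ are one-dimensional integrals. Given them, each batch costs $O(Dmd)$ operations, so the total time is $O(nd)$. The constants are very large, and the theorem concerns the order of growth in $d$.

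*Proof of Theorem 1.* The proof has four steps:

0. Bound the variance of one multilinear term.
1. Show that the estimates are unbiased.
2. Propagate the operator norm of the covariance through the recursion.
3. Choose $m$ and count the examples.

**Step 0:** The following is proved in supplement Section C.

**Lemma 3.** *Let $U_1,\dots,U_j$ be i.i.d. with mean $u$, $\|u\|\le r$, and covariance at most $(s/d)I$. Take an independent batch of $m\le d$ examples, a function $f\in L^4(P)$, and*

$$Z=\frac1m\sum_{i=1}^mf(x_i,y_i)\prod_{l=1}^j\langle U_l,x_i\rangle.$$

*Then $\mathbb EZ=\mathbb E[f\langle u,x\rangle^j]$ and, with $0^0=1$,*

$$\operatorname{Var}Z\le\frac{2\|f\|_4^2}{m}\big(2j(r^2+s)\big)^j.$$

We assume $m\le d$ for now and check it in Step 3.

**Step 1:** We claim that $W(k)$ has finite variance and mean $w_k$. If this holds at earlier steps, each $U_l$ has mean $u_{k-1}$. By Lemma 3, (4) then has finite variance and mean

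$$(1-\lambda/\beta)u_{k-1}-\beta^{-1}\nabla\tilde H(u_{k-1})=w_k.$$

Applying Lemma 3 to (5) gives $\mathbb E\hat V_\lambda=V_\lambda$.

**Step 2:** Let $s_k=\max_{i\le k}d\,\|\operatorname{Cov}W(i)\|$, so that $s_0=0$. Since $(1+\theta)^2+\theta^2\le5$, each $U_l$ in (4) has covariance at most $(5s_{k-1}/d)I$.

Fix a unit vector $e$. Then $\langle e,W(k)\rangle$ is a sum of $D+1$ terms. The first has variance at most $5s_{k-1}/d$. The others have the form in Lemma 3, with $f=-\beta^{-1}j\,a_j(y)\langle e,x\rangle$. By (1) and Lemma 2, $\|f\|_4$ is bounded in terms of $\delta$. Hence there is $A=A(\delta)\ge1$ such that

$$1+s_k\le\frac{Ad}{m}(1+s_{k-1})^D.\tag{6}$$

The same reasoning applies to the first sum in (5). For the last term, write $\Sigma=\operatorname{Cov}W(K)$. Then

$$\operatorname{Var}\langle W_1,W_2\rangle=2w_K^\top\Sigma w_K+\operatorname{tr}\Sigma^2\le(2r^2s_K+s_K^2)/d.$$

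Enlarging $A$ and iterating (6), we obtain

$$d\operatorname{Var}\hat V_\lambda\le\frac{Ad}m(1+s_K)^D\le\Big(\frac{Ad}m\Big)^\nu,\qquad\nu=1+D+\dots+D^K.\tag{7}$$

**Step 3:** Take $m=\lceil A(10\delta^{-3})^{1/\nu}d^{1-1/\nu}\rceil$. We have $m\le d$ once $d$ exceeds a constant depending on $\delta$. For smaller $d$, pad $x$ with zeros, which changes only $C$.

By (7), $\operatorname{Var}\hat V_\lambda\le\delta^3/10$. Chebyshev's inequality and a union bound over the $1/\delta$ grid points give $\max_\lambda|\hat V_\lambda-V_\lambda|\le\delta$ with probability at least $9/10$. Also $|\hat b-\mathbb E\ell(0,y)|\le\epsilon/2$ with probability at least $9/10$. By (2) and Lemma 2, the total error is then at most $\epsilon/2+6B\delta\le\epsilon$.

Each call makes $2D$ recursive calls, so at most $\delta^{-1}(2D+1)^{K+1}$ batches are used. The sample size is therefore at most $Cd^{1-1/\nu}$. Finally, $\log\nu\le(K+1)\log D\le C_0R\log^2R$. ∎

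## 5 Lower Bounds

Each lower bound compares two families of distributions whose optimal risks are separated by more than $2\epsilon$. An accurate estimator distinguishes the families. So $n$ samples are insufficient if the two mixture laws of the sample are at total variation distance less than $1/3$.

For a nontrivial loss, we fix a label $y_0$ and a point $t_*$ such that

$$\phi_0(t):=\ell(t,y_0)-\ell(0,y_0)\quad\text{satisfies}\quad\phi_0(t_*)=-\Delta<0.$$

Let $T=|t_*|$, so that $\Delta\le T$. The label law is the same in both families, so we subtract $\mathbb E\ell(0,y)$ from all risks. We describe unscaled features $z$, and set $x=z/\sigma$ with $\sigma$ large enough for the tail assumption. Radius $B$ for $x$ corresponds to radius $B/\sigma$ for $z$.

### 5.1 Hidden Directions

A *random direction* in $\mathbb R^p$ is uniform on $\{\pm p^{-1/2}\}^p$. The inner product $\xi$ of two independent random directions satisfies the standard bounds

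$$\mathbb Ee^{s\xi}\le e^{s^2/(2p)},\qquad\mathbb Ee^{s\xi^2}\le(1-2s/p)^{-1/2}\quad(0\le s<p/2).\tag{8}$$

**Definition 3 (Hidden direction law).** Let $\mu$ be a law on $\mathbb R^k$ and let $\mathbf v=(v_1,\dots,v_k)$ be unit vectors in $\mathbb R^p$. Then $\mu_{\mathbf v}$ is the law of $\big(b_iv_i+(I-v_iv_i^\top)g_i\big)_{i\le k}$, where $b\sim\mu$.

Write $Q$ for the standard Gaussian law, and $f_{\mathbf v}(z_1,\dots,z_k)=f(\langle v_1,z_1\rangle,\dots,\langle v_k,z_k\rangle)$. If $\mu$ has density $f$ relative to $N(0,I_k)$, then $\mu_{\mathbf v}$ has density $f_{\mathbf v}$ relative to $Q$. The next two lemmas are proved in supplement Section D. The first is a version of the correlation bound of Diakonikolas et al. (2017).

**Lemma 4.** *If $f\in L^2(N(0,I_k))$ is orthogonal to all polynomials of degree less than $j$, then*

$$|\mathbb E_Qf_{\mathbf v}f_{\mathbf v'}|\le\|f\|_2^2\max_i|\langle v_i,v_i'\rangle|^j.$$

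*In particular, suppose $\mu$ shares its moments of degree less than $j$ with $N(0,I_k)$, and $A=\chi^2(\mu\,\|\,N(0,I_k))$ is finite. Then the density $L_{\mathbf v}$ of $n$ independent draws from $\mu_{\mathbf v}$ satisfies*

$$\mathbb E_QL_{\mathbf v}L_{\mathbf v'}\le\exp\Big(An\sum_i|\langle v_i,v'_i\rangle|^j\Big).$$

By *replicas given $S$* we mean two independent draws from the posterior of the hidden directions given data $S$. Expectations over replicas also average over $S$.

**Lemma 5.** *Let $\mathbf v$ be a random element of a finite set. Suppose that, given $(\mathbf v,S)$, further data $S'$ have density $L_{\mathbf v}$ relative to $Q$. Let $(\mathbf v_1,\mathbf v_2)$ be replicas given $S$, let $(\mathbf v_1',\mathbf v_2')$ be replicas given $(S,S')$, and put $\Gamma=\mathbb E_QL_{\mathbf v_1}L_{\mathbf v_2}$.*

*(a) For every $\psi\ge0$, $\ \big(\mathbb E\,\psi(\mathbf v_1',\mathbf v_2')\big)^2\le\mathbb E[\psi(\mathbf v_1,\mathbf v_2)^2\,\Gamma]$.*

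*(b) The law of $(S,S')$ is within total variation distance $\frac12\sqrt{\mathbb E\Gamma-1}$ of $\mathrm{law}(S)\otimes Q$.*

### 5.2 Convex Losses

For the squared loss, the saving in the exponent is polynomial in $1/B$. For Lipschitz losses, an exponentially small saving as in Theorem 1 cannot be avoided.

**Theorem 2.** *Let $\ell$ be convex, nontrivial and not affine. There are $\epsilon_0,B_0,c_0>0$, depending only on $\ell$, such that for all $B\ge B_0$, $\epsilon\le\epsilon_0$ and sufficiently large $d$,*

$$n^*(d,B,\epsilon)\ge d^{\,1-\exp(-c_0B^{2/5})}.$$

**Remark 2 (Known covariance).** All distributions in the proof have the same matrix $\mathbb Exx^\top$. Its condition number is at most 2 on the coordinates used. With a known covariance, $O(\sqrt d)$ samples suffice for the squared loss (Kong and Valiant, 2018).

*Proof of Theorem 2.* The proof has four steps:

0. Build a link that ties two weights together but has Gaussian moments up to degree three.
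1. Form a chain of links, and show that changing the last link changes the optimum.
2. Show that information about the hidden directions decays doubly exponentially along the chain.
3. Conclude that the last link cannot be tested.

**Step 0:** Fix $\tau\in(0,1/2]$. Let $\mu$ be the law of $(b_1,b_2)=M+\tau g$, where

$$M=\begin{cases}\zeta\,(1,-1)/\sqrt2&\text{with probability }1-\tau^2,\\[2pt]\zeta\,\tau^{-1}\sqrt{1-\tau^2}\,(1,1)/\sqrt2&\text{with probability }\tau^2.\end{cases}$$

This law is symmetric about the origin and has covariance $I_2$, so it shares its moments of degree less than four with $N(0,I_2)$. It is a finite mixture of Gaussians with covariance $\tau^2I_2$, so $A=\chi^2(\mu\,\|\,N(0,I_2))$ is finite. The triangle inequality and Jensen's inequality give

$$\mathbb E|b_1+b_2|\le3\tau,\qquad\mathbb E|sb_1+tb_2|\ge\frac{1-\tau^2}{\sqrt2}|s-t|\ge\frac{|s-t|}2.\tag{9}$$

**Step 1:** Choose $y_1$ such that $\ell(\cdot,y_1)$ is not affine, and define

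$$\bar\phi(t)=\tfrac12\big(\ell(t,y_1)+\ell(-t,y_1)\big)-\ell(0,y_1).$$

This function is even, convex and 1-Lipschitz, with $\bar\phi(0)=0$. It is not identically zero, because an odd convex function is linear. Hence there are $\kappa\in(0,1]$ and $C_1>0$ with

$$\kappa|t|-C_1\le\bar\phi(t)\le|t|.\tag{10}$$

For an integer $N\ge3$, set

$$\alpha=\min\Big\{\frac14,\frac\Delta{8C_1}\Big\},\qquad\Lambda=\frac{2N}{\alpha\kappa},\qquad\tau=\frac{\kappa\Delta}{24NT},\qquad\sigma=\frac{4\Lambda}\tau.$$

Split the coordinates into blocks $0,\dots,N$ of size $p=\lfloor d/(N+1)\rfloor$, and set any remaining coordinates to zero. Let $v_0$ be a fixed unit vector in block 0. Let $v_1,\dots,v_N$ be independent random directions in the other blocks. Given these vectors, define $P$ as follows.

- With probability $1-\alpha$, set $(z,y)=(v_0,y_0)$.
- For each $k=1,\dots,N$, with probability $\alpha/N$, draw from *link $k$*. Here $y=y_1$, and $z/\Lambda$ has law $\mu_{(v_{k-1},v_k)}$ on blocks $k-1$ and $k$ and is zero elsewhere.

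Define $P'$ in the same way, except that in link $N$ the vector $z/\Lambda$ is standard Gaussian on its two blocks.

In every component, a unit linear form of $x=z/\sigma$ is a variable bounded by $1/4$ plus a centered Gaussian of standard deviation at most $1/8$. Thus $\mathbb E\exp(\langle u,x\rangle^2)\le e^{1/8}(15/16)^{-1/2}<2$, and Assumption 2 holds.

Each link is symmetric, so its risk is $\mathbb E\bar\phi(\langle w,z\rangle)$. By (9) and (10), the risk of $w=t_*\sum_{k=0}^Nv_k$ under $P$ is at most

$$-(1-\alpha)\Delta+3\alpha\Lambda T\tau\le-\Delta/2.$$

The corresponding predictor for $x$ has norm $\sigma T\sqrt{N+1}\le C_2N^{5/2}$, where $C_2$ depends only on $\ell$. We take $N=\lfloor(B/C_2)^{2/5}\rfloor$, so this predictor is feasible. We choose $B_0$ so that $N\ge3$.

Now take any $w$ under $P'$, and put $t_k=\langle w,v_k\rangle$. By (9) and Jensen's inequality, link $k<N$ has $\mathbb E|\langle w,z\rangle|\ge\Lambda|t_{k-1}-t_k|/2$. The Gaussian link has $\mathbb E|\langle w,z\rangle|\ge\Lambda|t_{N-1}|/2$. These bounds sum to at least $\Lambda|t_0|/2$. By (10), the risk of $w$ is at least

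$$-|t_0|+\frac{\alpha\kappa\Lambda}{2N}|t_0|-\alpha C_1\ge-\Delta/8.$$

The optimal risks therefore differ by at least $3\Delta/8$, and we take $\epsilon_0=\Delta/8$.

**Step 2:** Let $n=\lfloor d^{1-2^{-N/2}}\rfloor$. We give the estimator $n$ draws from every link, from which it can simulate $n$ examples. Let $S_k$ be the data from links $1,\dots,k$. Let $\rho_k$ be the inner product of two replicas of $v_k$ given $S_k$. Define

$$I_k=\log\mathbb E\exp(p\rho_k^2/16),\qquad\eta=1024An/p.$$

Since $v_0$ is fixed, $I_0=p/16$. Also $\eta\to0$ as $d\to\infty$, so we may assume $\eta\le1$ and $p\ge2$.

We first show that for every $s\ge0$,

$$\mathbb E\exp(An\rho_k^4)\le\exp\big(\eta(I_k+s)^2/p\big)+e^{-s}.\tag{11}$$

On the event $p\rho_k^2/32\le I_k+s$, we have $An\rho_k^4\le\eta(I_k+s)^2/p$. On its complement,

$$An\rho_k^4\le p\rho_k^2/32\le p\rho_k^2/16-I_k-s.$$

Taking expectations proves (11).

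Next we apply Lemma 5(a) with $\mathbf v=(v_{k-1},v_k)$, $S=S_{k-1}$, and $S'$ the data from link $k$. The vector $v_k$ is independent of $(v_{k-1},S_{k-1})$. Given $S_{k-1}$, the inner product of its replicas is therefore the variable $\xi$ of (8), and is independent of $\rho_{k-1}$. Lemma 4 with $j=4$ gives

$$e^{2I_k}\le\mathbb E\exp(p\xi^2/8+An\xi^4)\cdot\mathbb E\exp(An\rho_{k-1}^4).$$

The first factor is at most $\sqrt2$ by (8). The second is at most $2\exp(\eta I_{k-1}^2/p)$, by (11) with $s=0$. Hence $I_k\le\max\{2,\eta I_{k-1}^2/p\}$. Induction from $I_0\le p$ yields

$$I_k\le\max\{2,\ p\,\eta^{2^k-1}\}.\tag{12}$$

**Step 3:** We have $\eta=O(d^{-2^{-N/2}})$, and $2^{N-1}-1>2^{N/2}$ for $N\ge3$. So (12) gives $I_{N-1}\le2$ for large $d$.

The two experiments differ only in link $N$. For that link, Lemma 4, (8), and (11) with $s=p^{1/4}$ give

$$\mathbb E\Gamma\le\Big(e^{\eta(2+p^{1/4})^2/p}+e^{-p^{1/4}}\Big)(1-2An/p)^{-1/2}\longrightarrow1.$$

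By Lemma 5(b), the total variation distance between the experiments tends to zero. Thus $n^*>n$ for large $d$. The theorem follows because $2^{-N/2}\le\exp(-c_0B^{2/5})$ for a suitable $c_0$. ∎

### 5.3 Nonconvex Losses

Under a convex loss, a feature with conditional mean zero cannot reduce the risk. Under a nonconvex loss it can, and such a feature can be hidden from any sublinear sample. The following is proved in supplement Section E.

**Theorem 3.** *Let $\ell$ be nontrivial and not convex. There are $\epsilon_0,B_0,c_0>0$, depending only on $\ell$, such that $n^*(d,B,\epsilon)\ge c_0d$ for all $B\ge B_0$, $\epsilon\le\epsilon_0$ and $d\ge2$.*

Together with Theorem 1, this gives the characterization in the title.

**Corollary 1.** *A nontrivial Lipschitz loss has $n^*(d,B,\epsilon)=o(d)$ for all $B$ and $\epsilon$ if and only if it is convex.*

**Remark 3 (Classification).** For a margin loss $\phi(yt)$, our constructions may use $y_0=y_1=1$. Multiplying $(x,y)$ by an independent sign changes neither the risks nor the information in the sample. The lower bounds therefore hold with centered features and balanced classes.

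### 5.4 Heavy Tails

The agnostic result of Kong and Valiant (2018) for the squared loss needs only fourth moments. For Lipschitz losses, moment bounds of any fixed order allow no polynomial saving. The following is proved in supplement Section F.

**Theorem 4.** *Let $\ell$ be convex, nontrivial and not affine, and fix an integer $q\ge1$. Replace Assumption 2 by the condition $\mathbb E\langle u,x\rangle^{2q}\le1$ for all unit $u$. Then there are fixed $B$ and $\epsilon>0$ for which the sample complexity is at least $d^{1-o(1)}$.*

## 6 Conclusion

We studied the estimation of optimal linear risk from fewer samples than dimensions, with no model for the labels. Among nontrivial Lipschitz losses, this is possible exactly for the convex ones. Unless the loss is affine, the best saving in the exponent is $\exp(-B^{\Theta(1)})$. Two questions remain open. Our bounds place the power of $B$ between $2/5$ and $1$ without determining it. We also do not know whether $o(d)$ samples suffice under finitely many bounded moments.

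## References

Balcan, M.-F., Blais, E., Blum, A., and Yang, L. (2012). Active property testing. In *FOCS*.

Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64(7).

Bayati, M., Lelarge, M., and Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. *Annals of Applied Probability*, 25(2).

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Bubeck, S. (2015). Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4).

Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. (2011). Online learning of noisy data. *IEEE Transactions on Information Theory*, 57(12).

Chen, X., Liu, L., and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

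Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, 101(2).

Heyde, C. C. (1963). On a property of the lognormal distribution. *Journal of the Royal Statistical Society B*, 25(2).

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. In *NeurIPS*. arXiv:1805.01626.

Lee, J. N., Kong, W., Pacchiano, A., Muthukumar, V., and Brunskill, E. (2023). Estimating optimal policy value in general linear contextual bandits. arXiv preprint.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

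Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24(4B).

---

# Supplementary Materials

## A Proof of Lemma 1

By (1), $\mathbb E\|x\|^2\le d$. Symmetrization and contraction bound the expected uniform deviation of the empirical risk over the ball by $4B\sqrt{d/n}+1/\sqrt n$. The minimum empirical risk therefore gives $n^*=O(d)$.

If $\ell(t,y)=\ell(0,y)+c(y)t$, then $\mathrm{OPT}_B=\mathbb E\ell(0,y)-B\|\mathbb E\,c(y)x\|$. Take two independent averages of $c(y)x$, each over $m$ examples. Their inner product has mean $\|\mathbb E\,c(y)x\|^2$ and variance at most $2/m+d/m^2$. Thus $m=O(\sqrt d)$ suffices.

For the lower bound, fix a label with $c(y)\ne0$. Compare $4x\sim N(0,I)$ with $4x\sim N(v,I)$, where $v$ is a random direction. Both satisfy Assumption 2, and their optima differ by $B|c(y)|/4$. The $\chi^2$ divergence between the sample laws is $\mathbb Ee^{n\xi}-1\le e^{n^2/(2d)}-1$. This is small when $n$ is a small multiple of $\sqrt d$. ∎

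## B Proof of Lemma 2

**Smoothing.** Since $\int s^2J(s)\,ds=3/4$, we have $|h-\ell_0|\le\delta$. Since $J\ge0$, the function $h$ is convex in $t$.

Bernstein's inequality states that an integrable entire function $f$ of exponential type $b$ satisfies $\|f'\|_1\le b\|f\|_1$ on the real line (Boas, 1954, Chapter 11). The kernel $J$ has type 4, so $\|J^{(j)}\|_1\le4^j$. Placing one derivative on $\ell_0$ and the rest on the kernel gives

$$|h^{(j+1)}|\le(4/\delta)^j\qquad(j\ge0).\tag{13}$$

Together with $|h(0,y)|\le\delta$, this proves the bound on $a_j$. By (1), the risk $H(w)=\mathbb Eh(\langle w,x\rangle,y)$ is convex, 1-Lipschitz and $(4/\delta)$-smooth.

**Removing the constraint.** Let $F_\lambda(w)=H(w)+\frac\lambda2\|w\|^2$ and $H^*=\min_{\|w\|\le1}H(w)$. Then $|H^*-V^*|\le\delta$.

For every $\lambda\ge0$ we have $\inf F_\lambda-\lambda/2\le H^*$. Equality holds at the Lagrange multiplier $\lambda^*$, which lies in $[0,1]$ because $H$ is 1-Lipschitz. Some grid point lies in $[\lambda^*,\lambda^*+\delta]$, and $\inf F_\lambda$ is nondecreasing in $\lambda$. Hence

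$$H^*-\delta/2\le\max_{\lambda\in\mathcal G}(\min F_\lambda-\lambda/2)\le H^*.\tag{14}$$

**Polynomial approximation.** Let $\|w\|\le r$. Taylor's theorem, (13), (1) and the Cauchy–Schwarz inequality give

$$\|\nabla H(w)-\nabla\tilde H(w)\|\le\frac{(4r/\delta)^D}{\sqrt{D!}},\qquad|H(w)-\tilde H(w)|\le\frac{r\,(4r/\delta)^D}{\sqrt{(D+1)!}}.$$

We have $D!\ge(D/e)^D$, $D\ge4e(4r/\delta)^2$ and $D\ge r^2$. Both errors are therefore at most $2^{-D}$.

**Exact iterates.** Let $w_k^\circ,u_k^\circ$ follow (3) with $H$ in place of $\tilde H$. The function $F_\lambda$ is $\lambda$-strongly convex and $\beta$-smooth. Its minimizer $w^*$ has norm at most $1/\lambda\le1/\delta$. The guarantee for Nesterov's method (Bubeck, 2015, Theorem 3.18) gives

$$F_\lambda(w_k^\circ)-\min F_\lambda\le\frac{\lambda+\beta}2\|w^*\|^2e^{-k\sqrt{\lambda/\beta}}\le5\delta^{-3}e^{-k\delta/3}.$$

At $k=K$ this is at most $\delta$. By strong convexity, $\|w_k^\circ-w^*\|^2\le10\delta^{-4}$ for all $k$. Thus $\|w_k^\circ\|\le5\delta^{-2}$ and $\|u_k^\circ\|\le15\delta^{-2}$.

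**Comparison.** Let $b_k=\max_{i\le k}\|w_i-w_i^\circ\|$, so that $\|u_k-u_k^\circ\|\le3b_k$. As long as $b_k\le1$, both $w_k$ and $u_k$ have norm at most $r$. The exact gradient step is nonexpansive, so in that case $b_{k+1}\le3b_k+2^{-D}$.

Since $K\le16\delta^{-5}$ and $D=10^5\delta^{-6}$, we have $3^K2^{-D}\le\delta/(1+r)$. Induction now gives

$$b_k\le\tfrac12(3^k-1)2^{-D}\le\delta/(1+r)\qquad(k\le K).$$

This proves the norm bounds. The function $F_\lambda$ is $(1+r)$-Lipschitz on the ball of radius $r$, so

$$|V_\lambda-\min F_\lambda|\le2^{-D}+(1+r)b_K+\delta\le3\delta.$$

Combining this with (14) and $|H^*-V^*|\le\delta$ completes the proof. ∎

## C Proof of Lemma 3

Let $M=\mathbb EU_1U_1^\top$, so that $\operatorname{tr}M\le r^2+s$. Diagonalizing $M$ and using Minkowski's inequality with (1) gives $\|x^\top Mx\|_q\le q\operatorname{tr}M$ for integers $q\ge1$. Hence, for $i\le j$,

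$$\mathbb E\Big[f^2\prod_{l=1}^i\langle U_l,x\rangle^2\Big]=\mathbb E\big[f^2(x^\top Mx)^i\big]\le\|f\|_4^2\big(2j(r^2+s)\big)^i.\tag{15}$$

In particular $Z$ is square integrable, and the formula for its mean follows from independence.

Write $U=(U_1,\dots,U_j)$. Given $U$, the variable $Z$ is an average of $m$ independent terms. So (15) gives

$$\mathbb E\operatorname{Var}(Z\mid U)\le m^{-1}\|f\|_4^2\big(2j(r^2+s)\big)^j.\tag{16}$$

This settles the case $j=0$. For $j\ge1$ and each $l$, we can write $\mathbb E[Z\mid U]=\langle U_l,G_l\rangle$, where

$$G_l=\mathbb E_{x,y}\Big[f\,x\prod_{l'\ne l}\langle U_{l'},x\rangle\Big]$$

does not depend on $U_l$. Since $\mathbb Exx^\top\preceq I$, the Cauchy–Schwarz inequality gives

$$\|G_l\|^2\le\mathbb E_{x,y}\Big[f^2\prod_{l'\ne l}\langle U_{l'},x\rangle^2\Big].$$

By the Efron–Stein inequality and (15),

$$\operatorname{Var}\mathbb E[Z\mid U]\le\frac sd\sum_{l=1}^j\mathbb E\|G_l\|^2\le\frac{js}d\|f\|_4^2\big(2j(r^2+s)\big)^{j-1}.$$

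As $m\le d$, this is at most the right side of (16). The law of total variance finishes the proof. ∎

## D Proofs of Lemmas 4 and 5

**Lemma 4.** Expand $f$ in orthonormal Hermite polynomials, with coefficients $\hat f(\mathbf j)$ indexed by $\mathbf j\in\mathbb N^k$. Under $Q$, the pairs $(\langle v_i,z_i\rangle,\langle v_i',z_i\rangle)$ are independent Gaussian pairs with unit variances and correlations $\langle v_i,v_i'\rangle$. Therefore

$$\mathbb E_Qf_{\mathbf v}f_{\mathbf v'}=\sum_{\mathbf j}\hat f(\mathbf j)^2\prod_i\langle v_i,v_i'\rangle^{j_i}.$$

The terms of total degree less than $j$ vanish, which proves the first claim.

For the second claim, let $f$ be the density of $\mu$ and apply the first claim to $f-1$. This gives $0\le\mathbb E_Qf_{\mathbf v}f_{\mathbf v'}\le1+A\max_i|\langle v_i,v_i'\rangle|^j$. Now take the $n$th power. ∎

**Lemma 5.** Let $\bar Q=\mathrm{law}(S)\otimes Q$, and let $\pi$ be the posterior given $S$. The true law of $(S,S')$ has density $Z=\sum_{\mathbf v}\pi(\mathbf v)L_{\mathbf v}$ relative to $\bar Q$. The updated posterior is $\pi(\mathbf v)L_{\mathbf v}/Z$.

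Write $[\psi]$ for the average of $\psi$ over two draws from the updated posterior. By the Cauchy–Schwarz and Jensen inequalities,

$$\big(\mathbb E_{\bar Q}Z[\psi]\big)^2\le\mathbb E_{\bar Q}Z^2[\psi^2]=\mathbb E_{\bar Q}\sum_{\mathbf v_1,\mathbf v_2}\pi(\mathbf v_1)\pi(\mathbf v_2)L_{\mathbf v_1}L_{\mathbf v_2}\,\psi(\mathbf v_1,\mathbf v_2)^2.$$

Integrating over $S'$ proves (a). The same identity with $\psi=1$ gives $\mathbb E_{\bar Q}Z^2=\mathbb E\Gamma$. Part (b) follows from $\mathbb E_{\bar Q}|Z-1|\le(\mathbb E_{\bar Q}Z^2-1)^{1/2}$. ∎

## E Proof of Theorem 3

Choose $y_1$ such that $\phi_1=\ell(\cdot,y_1)-\ell(0,y_1)$ is not convex. A continuous function that is not convex violates midpoint convexity on some interval of midpoints. So there are $b,\gamma>0$ and a bounded interval $\mathcal I$ of positive length such that

$$\tfrac12\big(\phi_1(t+b)+\phi_1(t-b)\big)\le\phi_1(t)-\gamma\qquad(t\in\mathcal I).\tag{17}$$

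**A one-dimensional problem.** Let $M=4\Delta^{-1}\sup_{t\in\mathcal I}|t|$ and $\alpha=\min\{1/4,\Delta/(8TM)\}$. With probability $1-\alpha$, let $(a,y)=(1,y_0)$. Otherwise let $y=y_1$ and let $a$ be uniform on $[-M,M]$.

Let $G(w)$ be the risk of the prediction $wa$, and let $w_*$ minimize $G$ on $[-T,T]$. On this interval, the second component contributes at most $\alpha TM\le\Delta/8$ in absolute value. Thus $G(t_*)\le-5\Delta/8$, while $G(w)\ge-3\Delta/8$ whenever $|w|\le\Delta/4$. It follows that $|w_*|>\Delta/4$.

Let $\mathcal E$ be the event that the example comes from the second component and $w_*a\in\mathcal I$. By the choice of $M$, $\Pr(\mathcal E)>0$.

**Adding a hidden feature.** Let $v$ be a random direction in $\mathbb R^{d-1}$. For a small $\tau>0$, compare

$$z=(a,\ \tau g)\qquad\text{with}\qquad z=(a,\ \tau g+\tau^{-1}\mathbf 1_{\mathcal E}\,\zeta v),$$

both at radius $T$. In the first case, the Lipschitz property shows that every feasible predictor has risk at least $G(w_*)-\tau T$.

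In the second case, the predictor $\big((1-b\tau/T)w_*,\ b\tau v\big)$ is feasible when $b\tau\le T$. Its prediction differs from $w_*a+b\zeta\mathbf 1_{\mathcal E}$ by at most $b\tau(M+1)+b\tau^2$ in $L^1$. By (17), its risk is at most

$$G(w_*)-\gamma\Pr(\mathcal E)+b\tau(M+1)+b\tau^2.$$

Fix $\tau$ so small that the two optima differ by at least $\gamma\Pr(\mathcal E)/2$, and take $\epsilon_0=\gamma\Pr(\mathcal E)/5$. In both cases $z$ is a bounded vector plus a Gaussian vector of bounded covariance. So $z/\sigma$ satisfies Assumption 2 for all $\sigma\ge\sigma_0$, where $\sigma_0$ does not depend on $d$. Take $B_0=\sigma_0T$ and $\sigma=B/T$.

**Indistinguishability.** Let $\mu$ be the equal mixture of $N(\pm\tau^{-2},1)$. It has mean zero and finite divergence $A=\chi^2(\mu\,\|\,N(0,1))$. One procedure simulates the two experiments from $n$ draws of $Q$ and of $\mu_v$ respectively: it uses a supplied draw when $\mathcal E$ occurs and fresh Gaussian noise otherwise.

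Lemma 4 with $j=2$ and (8) give

$$\mathbb E\Gamma\le\big(1-2An/(d-1)\big)^{-1/2}.$$

By Lemma 5(b), the total variation distance is less than $1/3$ whenever $n\le(d-1)/(100A)$. ∎

## F Proof of Theorem 4

**Matching moments.** We use a variant of the classical lognormal example (Heyde, 1963). Let $G_\pm$ have density $1\pm\sin(\pi s/2)$ relative to $N(0,1)$. Then

$$\mathbb Ee^{kG_\pm}=e^{k^2/2}\big(1\pm e^{-\pi^2/8}\sin(\pi k/2)\big).$$

So $e^{G_+}$ and $e^{G_-}$ have the same even moments but different means $m_+>m_-$.

Fix an integer $j\ge q$. Gaussian quadrature replaces each $e^{G_\pm}$ by a positive, finitely supported variable with the same moments up to degree $2j$. Multiply these variables by a uniform sign to obtain $a_\pm$. Then $a_+$ and $a_-$ share their moments up to degree $2j$. Moreover, $\mathbb E|a_\pm|=m_\pm$ and $\mathbb Ea_\pm^{2q}=e^{2q^2}$, and these values do not depend on $j$.

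**Separating the optima.** Take $y_1$ and $\bar\phi$ as in the proof of Theorem 2, and let $\kappa_\infty=\lim_{t\to\infty}\bar\phi(t)/t>0$. Put $\omega=\Delta/(2\kappa_\infty m_+T)$. For a random direction $v\in\mathbb R^d$, define $P_\pm$ by

$$(z,y)=\begin{cases}(v+\tau g,\ y_0)&\text{with probability }1-\alpha,\\\big((\omega/\alpha)(a_\pm v+\tau g),\ y_1\big)&\text{with probability }\alpha.\end{cases}$$

We use radius $T$ and write $t=\langle w,v\rangle$. Removing the Gaussian noise changes each risk by at most $\tau T(1+\omega)$. For every $\iota>0$ there is $C_\iota$ such that $|\bar\phi(s)-\kappa_\infty|s||\le\iota|s|+C_\iota$ for all $s$. Therefore, as $\alpha,\tau\to0$, the risks converge to

$$\phi_0(t)+\omega\kappa_\infty m_\pm|t|,$$

uniformly in $w$, $j$ and $d$.

With $m_+$, the minimum over $|t|\le T$ is at most $-\Delta/2$, so it is attained at a point with $|t|\ge\Delta/2$. The minimum with $m_-$ is thus smaller by at least $\omega\kappa_\infty(m_+-m_-)\Delta/2$.

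Fix $\alpha$ and $\tau$ small enough to keep half of this gap, and let $\epsilon$ be a fifth of the gap. Fix $\sigma$ so that $x=z/\sigma$ satisfies the moment condition, and set $B=\sigma T$. None of these choices depends on $j$ or $d$.

**Indistinguishability.** Give the estimator $n$ draws from each component. After rescaling, these are hidden direction laws whose one-dimensional laws are finite mixtures of unit variance Gaussians. Let $A$ bound their $\chi^2$ divergences from $N(0,1)$. Below, $A$ and $C$ may depend on $j$ but not on $n$ or $d$.

Let $f^\pm$ be the one-dimensional densities for the second component, relative to $N(0,1)$. Then $f^+-f^-$ is orthogonal to all polynomials of degree less than $2j$.

We change the $n$ draws of the second component from $a_-$ to $a_+$ one at a time. At one such change, let $S$ be the other $2n-1$ draws, and let $\rho$ be the inner product of two replicas of $v$ given $S$. Lemma 5(a), Lemma 4 in degree one, and (8) give

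$$\mathbb E\exp(d\rho^2/16)\le e^{An+1}.$$

By Markov's inequality, $\Pr(d\rho^2/16>An+1+s)\le e^{-s}$ for all $s\ge0$. Hence $\mathbb E\rho^{2j}\le C(n/d)^j$.

By the Cauchy–Schwarz inequality and Lemma 4, this change moves the law of the data, in total variation, by

$$\tfrac12\,\mathbb E_S\big\|\mathbb E[f^+_v-f^-_v\mid S]\big\|_{L^1(Q)}\le\tfrac12\|f^+-f^-\|_2\,(\mathbb E\rho^{2j})^{1/2}\le C(n/d)^{j/2}.$$

The total distance is therefore at most $Cn(n/d)^{j/2}$. For any $c>0$, choose $j\ge\max\{q,2/c\}$. The distance then tends to zero for $n\le d^{1-c}$. Since $B$ and $\epsilon$ do not depend on $c$, the theorem follows. ∎
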